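# PREDICTING CERTIFICATE STOPPING: AN ARCSINE LAW FOR CAPPED TRIALS WITH SMALL CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certificate stopping runs cheap calls until an exact verifier accepts an answer, and otherwise gives a large model what is left of a per-request cap. The more the cheap calls spend, the more often the large model is cut off. A service would therefore like to predict such a policy from a trial in which, on every request, the cheap calls get only a fraction $1/\lambda$ of their full stake.

We determine how well this can be done, with no assumption on the dependence between verdicts and costs. Let $\lambda>1$ be fixed, let the trial have $N$ requests, and let the stake $A$ exceed the largest cost $M$ of a cheap call by a factor of order $\log N$. If the trial stops at its first certificate, the minimax error for the mean cost, as a fraction of the cap $B$, is
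$$N^{-\beta}+\frac{\sqrt{MA}}{B},\qquad \beta=\frac1\pi\arcsin\frac1{2\lambda-1},$$
up to an arbitrarily small change in the exponent and logarithmic factors in the second term. A randomized certificate-stopping policy and a linear program attain this error, and no adaptive trial of this kind beats it.

Collecting $o(\log N)$ certificates per request leaves the exponent unchanged. Collecting many more than $\log N$ raises it to $\min\{1/2,\,1/(2\lambda-2)\}$. Accuracy obeys the same exponents when call costs are known constants. When they depend on the request, accuracy can be bracketed between two nearby caps, but at the exact cap its worst-case error is $1/2$.

## 1 INTRODUCTION

A service that caps every request must also cap the requests on which it experiments. Suppose that it considers placing a long list of cheap calls in front of its large model. Trying the whole list exposes live requests to the harm under study: after many rejections, too little budget remains for the large model to finish. A cautious trial gives the cheap calls a smaller share of the cap. That trial never runs the policy it is meant to evaluate.

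**Predicting from an earlier run.** Anonymous (2026) introduces certificate stopping and expresses its cost through the spending of the cheap calls (the *certifiers*), their rejection rate, the selection of hard requests and the shortening of the large model. These terms are measured by running the certifier in full. They transfer to a new large model if costs are proportional. Carrying them to a different certifier failed in that paper's ablation, by up to $0.1073$ in cost ratio.

**The remaining problem.** It is not known what can be predicted without a transfer assumption when the full policy is never run. There are three obstacles. Certifiers may depend on one another arbitrarily. A request that stops at its first certificate hides all later verdicts. The costs of calls that did not run are unknown, yet they decide where the large model would be cut.

**Our approach.** The trial runs a random sublist. Its probability of finding no certificate is a polynomial in the sampling rate, and the full policy corresponds to a rate that the trial cannot afford. A second, sparse sample of calls acts as a clock that estimates the full policy's spending. Prediction becomes analytic continuation from a segment of the unit disc, and the arcsine comes from the harmonic measure of that segment.

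**Contributions.** All results concern a fixed ratio $\lambda$ and a stake of at least a constant times $\log N$ maximal calls.

1) *The minimax error of a trial that stops on a certificate.* Theorem 1 gives matching upper and lower bounds for the mean cost. The lower bound covers every adaptive choice of calls, orders and truncations.
2) *The statistical price of stopping.* Theorem 2 shows that the exponent changes only when a request may collect about $\log N$ certificates. For a doubled stake, it then rises from $0.108$ to $1/2$.
3) *Cost and accuracy separate.* Theorem 3 gives the same exponents for accuracy under known call costs. Under request-dependent costs it gives a bracket, and it shows that the bracket cannot be replaced by a point.

**Scope.** Each call, and the large model, runs on some trial requests. We predict a policy that has not run, and we make no claim about a model that has not run. Calls do not read one another's answers.

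## 2 PREDICTION UNDER A PER-REQUEST CAP

**Definition 1 (Setting).** The numbers $0<M\le A\le B$ and $\lambda>1$ are known. Write $\theta\triangleq1/\lambda$.

1) *Requests and calls.* There is a list of $m$ certifier calls. On a request $X\sim D$, which includes all sampling seeds, call $i$ has a cost $t_i\in(0,M]$ and a verdict $v_i\in\{0,1\}$. An accepted answer is correct. The large model has cost $L\in(0,B]$. Put $L^*=L$ if its answer is correct and $L^*=\infty$ otherwise. The joint law is unknown and arbitrary.
2) *Observations.* A call finishes if its cost is at most its allowance. It then reveals its cost and verdict. Otherwise it spends the allowance and reveals only that it was cut. The large model behaves likewise, with correctness as its verdict; that verdict is used only to predict accuracy.
3) *Target policy.* The policy runs the list in order under the cap $B$ and stops at the first certificate. If none appears, the large model gets the remaining budget. Let
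$$S_i\triangleq t_1+\dots+t_i,\qquad S\triangleq S_m,\qquad T\triangleq\min\{S_i:v_i=1\},$$
with $\min\emptyset=\infty$. The normalized mean cost, and the accuracy under a cap $b$, are
$$\mathrm{Cost}\triangleq\frac{\mathbb E[\min(B,T,S+L)]}{B},\qquad \mathrm{Acc}(b)\triangleq\Pr[\min(T,S+L^*)\le b].$$
4) *Stake.* On every request, $\min(S,B)\le A$. This restricts nothing when $A=B$.
5) *Trials.* An *$r$-trial* serves $N$ independent requests. On each, it spends at most $B$ in total and at most $A/\lambda$ on certifiers, and it halts no later than the $r$-th certificate. Subject to this, it chooses calls and allowances freely, using randomness and everything seen so far. We allow $r=\infty$.
6) *Minimax error.* $R_r\triangleq\sup_m\inf\sup_D\mathbb E|\widehat{\mathrm{Cost}}-\mathrm{Cost}|$, where the infimum is over $r$-trials and predictors. The minimax error for accuracy is defined in the same way with $\mathrm{Acc}(B)$. □

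If $M$ bounds the complete caps of the calls and $A+M\le B$, the target is Algorithm 1 of Anonymous (2026). Its cost ratio is $B\cdot\mathrm{Cost}/\mathbb E[L]$, and the denominator involves the large model alone.

**Prediction laws.** Define
$$\beta\triangleq\frac1\pi\arcsin\frac1{2\lambda-1},\qquad \beta^*\triangleq\min\Big\{\frac12,\ \frac1{2(\lambda-1)}\Big\}.$$

**Theorem 1 (Arcsine law).** *For every $\lambda>1$ and $\varepsilon>0$ there is a constant $C$ such that, whenever $N\ge C$ and $A/M\ge C\log N$,*
$$N^{-\beta-\varepsilon}+\frac{\sqrt{MA}}{C\,B\log N}\ \le\ R_1\ \le\ N^{-\beta+\varepsilon}+\frac{C\sqrt{MA\log N}}{B}.\tag{1}$$

*Proof.* See Appendices A.2, B.2 and B.3. □

The two terms have different causes. The first arises already with constant costs, because the trial does not see how often the whole list fails. The second arises already when no certifier ever succeeds, because the trial does not see how much the list shortens the large model.

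Once a certificate appears, further calls cannot improve the answer. They can improve the prediction, and the next theorem says how many are needed.

**Theorem 2 (Price of stopping).** *The constant $C$ of Theorem 1 can be chosen so that, under the same conditions:*

- *(i) for $1\le r\le(\log N)/C$, the bounds (1) hold for $R_r$;*
- *(ii) for $C\log N\le r\le\infty$, they hold for $R_r$ with $\beta^*$ in place of $\beta$.*

*Proof.* See Appendices A.2, A.3, B.2 and B.3. □

Table 1 compares the exponents. Their ratio $\beta^*/\beta$ tends to $\pi$ as $\lambda\to\infty$.

Table 1: Error exponents when the target stake is $\lambda$ times the trial's.

| $\lambda$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Stop at the first certificate, $\beta$ | 0.314 | 0.167 | 0.108 | 0.064 | 0.035 |
| Keep spending, $\beta^*$ | 0.500 | 0.500 | 0.500 | 0.250 | 0.125 |

Cost is continuous in the certifiers' spending. Accuracy is not, since an answer cut just before its end is lost.

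**Theorem 3 (Accuracy).** *Assume the conditions of Theorem 1, with $C$ large enough. Let $\gamma=\beta$ if $r=1$ or $r\le(\log N)/C$, and let $\gamma=\beta^*$ if $r\ge C\log N$.*

- *(i) If the $t_i$ are known constants, the minimax errors for cost and for accuracy, in the worst case over those constants, lie in $[N^{-\gamma-\varepsilon},N^{-\gamma+\varepsilon}]$.*
- *(ii) For request-dependent costs, put $w=C\sqrt{MA\log N}$. Some $r$-trial returns, with probability at least $1-1/N$, a number in*
$$\big[\mathrm{Acc}(B-w)-N^{-\gamma+\varepsilon},\ \mathrm{Acc}(B+w)+N^{-\gamma+\varepsilon}\big].$$
- *(iii) For request-dependent real costs, the minimax error for $\mathrm{Acc}(B)$ is $1/2$ for every $r$.*

*Proof.* See Appendices A, B.2 and B.4. □

The condition on $A/M$ is needed. If $A/M=o(\log N)$, no polynomial rate is possible (Remark 6).

## 3 TRIAL PROTOCOL

One protocol gives all the upper bounds. Fix $\sigma\in(0,\theta)$ and put
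$$p\triangleq\frac{\theta-\sigma}{4},\qquad h\triangleq\frac{\sqrt{MA\log N}}{p}.$$

**Random choices.** For each request, draw a level $U$, a rate $s$ and a set of *clock calls*, independently.

- The level is uniform on $[0,B]$ when predicting cost, and $U=B$ when predicting accuracy.
- The rate is uniform on $[0,\sigma]$ if $r=1$, and $s=\sigma$ otherwise.
- Each call is a clock call independently with probability $p$.

Define
$$\hat S_i\triangleq\frac1p\sum_{j\le i,\ j\text{ a clock call}}t_j,\qquad I\triangleq\{i:\hat S_i\le U\}.$$

**Serving a request.**

1) Run the clock calls in order under the joint allowance $pU$. If one is accepted, deliver it and record $\infty$. Otherwise $I$ is now known: it consists of the indices before the clock call that was cut, or of all indices if none was cut.
2) Make each non-clock call in $I$ a *probe* independently with probability $s$, and run the probes. At the $r$-th certificate, deliver it and record $\infty$.
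3) Run the large model with the remaining budget. Deliver a certified answer if there is one, and the large model's answer otherwise. Record $\infty$ if no clock call was cut and the large model finished at cost at most $U-\hat S_m-h$ (and, when predicting accuracy, was correct). Otherwise record the number of accepted probes.

If certifier spending would exceed $\theta A$, cut the current call and go to step 3. Both limits of Definition 1 therefore hold on every request. For $r=1$, the protocol is itself certificate stopping on a random sublist.

When the costs are known constants, use no clock calls and set $\hat S_i=S_i$ and $h=0$.

Let $\mathcal F$ be the set of polynomials of degree at most $m$ whose coefficients are nonnegative and sum to at most one. Write $[y^j]$ for the coefficient of $y^j$.

**Lemma 4 (What the records measure).** *Let $N\ge3$ and $A/M\ge p^{-4}\log N$. There are $F\in\mathcal F$ and a random variable $\Xi$, equal to the record with probability at least $1-3/N$, such that*
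$$\Pr[\Xi=j\mid s]=[y^j]\,F(1-s+sy)\qquad(0\le j<r).\tag{2}$$
*When predicting cost, $|F(0)-\mathrm{Cost}|\le2h/B+2/N$. When predicting accuracy,*
$$\mathrm{Acc}(B-2h)-2/N\ \le\ 1-F(0)\ \le\ \mathrm{Acc}(B+h)+2/N.$$

*Proof.* See Appendix A.1. □

The clock's error only moves the target $F(0)$. It does not disturb (2), so extrapolation does not amplify it. The predictor finds, by linear programming, an $f\in\mathcal F$ that fits the records, and uses $f(0)$ in place of $F(0)$.

## 4 RELATED WORK

**Predicting larger budgets.** Kazdan et al. (2025) predict pass@$k$ with a parametric model of difficulty, and Jiang et al. (2026) model success under token budgets. The closest nonparametric result we know is arXiv:2612.08876. It determines when pass@$k$ can be estimated consistently from complete success counts of conditionally independent, identical attempts. Unbiased estimation by sampling past the first success, at matched expected cost, is studied in arXiv:2612.50708. Guo et al. (2026) bound the cost of a sequence of models from their separate success rates. Here the calls are distinct and arbitrarily dependent, their costs are random, and they share a hard cap with a fallback.

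**Recovery from partial observations.** Approximate inclusion–exclusion (Linial & Nisan, 1990) asks what low-order intersections reveal about a union. Lossy population recovery observes each coordinate of a random vector with a fixed probability. Moitra & Saks (2013) analysed it by linear programming and complex analysis, and Polyanskiy et al. (2017) found its optimal exponent, which is our $\beta^*$. We take the generating-function method from that work. Theorem 2(ii) shows that their exponent survives adaptive trials, a hard cap and unknown costs. Their observations do not stop at a success, so the regime of Theorems 1 and 2(i) does not arise there.

**Analytic continuation.** Bounding extrapolation error by harmonic measure is classical (Ransford, 1995). Brown & Grabovsky (2024) obtain the exponent $\frac2\pi\arcsin(1/x_0)$ for extrapolating a completely monotone function from $[0,1]$ to $x_0$ under deterministic $L^2$ error. Our arcsine has the same geometric origin. The additional work is to realize that geometry within a capped trial, and to control every transcript of every adaptive trial. The bound in Appendix B.3 follows the idea of lower bounds for nonsmooth functionals (Cai & Low, 2011).

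## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The rates are worst-case rates for fixed $\lambda$, and structure in the verdicts may improve them. Constants are not optimized, and we report no experiments. Policies with only a few certifiers, such as those measured by Anonymous (2026), lie outside the regime of the theorems. The exponent for $r$ proportional to $\log N$ and the logarithmic factor in the second term of (1) remain open.

**Conclusion.** With sufficiently small calls, a trial that risks a fixed fraction of the stake predicts the cost of certificate stopping under arbitrary dependence. Its error falls polynomially until it reaches a term set by the size of one call. The best exponent is an arcsine when the trial stops on certificates, and improving it requires about $\log N$ certificates on a request that needed only one.

## A PROOFS OF THE UPPER BOUNDS

Write $\mathbb D$ for the open unit disc. We use three standard results.

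- *Hoeffding (1963), maximal form.* For independent centred variables with ranges of lengths $d_i$, some partial sum exceeds $x$ with probability at most $\exp(-2x^2/\sum d_i^2)$.
- *The DKW inequality (Massart, 1990).* An empirical distribution function on $N$ samples has uniform error above $x$ with probability at most $2e^{-2Nx^2}$.
- *The extended maximum principle (Ransford, 1995).* On a bounded plane domain, a subharmonic function that is bounded above, and has upper limit at most $0$ at all but finitely many boundary points, is at most $0$.

### A.1 Proof of Lemma 4 (what the records measure)

The hypothesis gives $h\le pA$ and $h+M\le A$.

*The clock is accurate.* Fix the request. Let $m'$ be the first index with $S_{m'}>B+h$, or $m$ if there is none. If $A<B$, then $S\le A$ and $m'=m$. In every case $S_{m'}\le A+h+M\le2A$, so $\sum_{i\le m'}t_i^2\le2MA$.

Let $E$ be the event that $|\hat S_i-S_i|\le h$ for all $i\le m'$. Hoeffding's inequality gives
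$$\Pr[E^c]\le2\exp\big(-p^2h^2/(MA)\big)=2/N.$$
With known costs, $E$ always holds.

On $E$, if $m'<m$ then $\hat S_{m'}>B\ge U$. Hence $I\subseteq\{1,\dots,m'\}$ and
$$\{i:S_i\le U-h\}\ \subseteq\ I\ \subseteq\ \{i:S_i\le U+h\}.\tag{3}$$
Put $Y=\mathbf 1\{\hat S_m+h+L>U\}$. Here and in the rest of this proof, replace $L$ by $L^*$ when predicting accuracy. On $E$,
$$\mathbf 1\{S+L>U\}\ \le\ Y\ \le\ \mathbf 1\{S+L>U-2h\}.\tag{4}$$
Indeed, if $m'=m$ then $\hat S_m+h\in[S,S+2h]$, and otherwise all three terms equal one.

*The spending limit rarely binds.* On $E$, the clock spends at most $p(A+h)$, and the calls in $I$ cost at most $A+h$ in total. For $A=B$ this follows from $U\le A$ and (3). For $A<B$ it follows from $S\le A$.

Condition on the request, the clock, $U$ and $s$. On $E$, the probes cost more than $\sigma(A+h)+2pA$ with probability at most $\exp(-4p^2A/M)\le1/N$. So, outside an event of probability $3/N$, the event $E$ holds and the certifiers need at most
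$$(p+\sigma)(A+h)+2pA\le(\sigma+4p)A=\theta A.$$

*The record.* Let $Z=Y\cdot\mathbf 1\{\text{no clock call in }I\text{ is accepted}\}$. Let $K$ count the non-clock calls in $I$ with verdict one, and let $J$ count the probes with verdict one. Put $\Xi=J$ if $Z=1$ and $J<r$, and $\Xi=\infty$ otherwise.

Outside the exceptional event, the record equals $\Xi$. The only point to check is that step 3 determines $Y$. If a clock call was cut, then $\hat S_m>U$ and $Y=1$. Otherwise the certifiers spent at most $S\le\hat S_m+h$. The large model's allowance is then at least $U-\hat S_m-h$, which suffices.

Define $F(z)=\mathbb E[Zz^K]\in\mathcal F$. The pair $(Z,K)$ is independent of $s$, and given $(Z,K,s)$ the variable $J$ is binomial with parameters $K$ and $s$. This proves (2).

*The target.* We have $F(0)=\Pr[Z=1,K=0]$. Put $V=\min(T,S+L)$. By (3) and (4), on $E$,
$$\mathbf 1\{V>U+h\}\ \le\ \mathbf 1\{Z=1,K=0\}\ \le\ \mathbf 1\{V>U-2h\}.$$
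For uniform $U$, we have $\Pr[V>U]=\mathrm{Cost}$, and either shift changes this probability by at most $2h/B$. For $U=B$, taking expectations gives the accuracy bracket. □

### A.2 Stopping at the first certificate

For $\sigma\in(0,1)$, define
$$y_\sigma(z)=\frac{\sigma}{2-\sigma}\cdot\frac{1+z}{1-z},\qquad \omega_\sigma(z)=\frac2\pi\operatorname{Re}\arcsin y_\sigma(z).$$
The map $y_\sigma$ sends $\mathbb D$ onto the right half-plane and the slit $[1-\sigma,1)$ onto $[1,\infty)$. Moreover,
$$\operatorname{Re}\arcsin y=\arcsin\frac{|y+1|-|y-1|}{2}.$$
Thus $\omega_\sigma$ takes values in $[0,1]$, is continuous on $\overline{\mathbb D}\setminus\{1\}$, and is harmonic in $\mathbb D$ off the slit. It equals $1$ on the slit and $0$ on the unit circle away from $1$. Finally,
$$\omega_\sigma(0)=\frac2\pi\arcsin\frac{\sigma}{2-\sigma}\ \longrightarrow\ 2\beta\qquad(\sigma\to\theta).\tag{5}$$

Run the protocol with $r=1$; it is also an $r$-trial for every larger $r$. Let $\hat\Phi(x)$ be the fraction of requests with record $0$ and $s\le x$. Put $\eta=\sqrt{(\log N)/N}+3/N$. Choose any $f\in\mathcal F$ with
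$$\Big|\hat\Phi(x)-\frac1\sigma\int_0^xf(1-s)\,ds\Big|\le\eta\qquad\text{for all }x\in[0,\sigma],$$
and take $f=0$ if none exists. The integral is nondecreasing and $\hat\Phi$ is a step function, so this is a finite linear program. By Lemma 4 and the DKW inequality, $F$ is feasible with probability at least $1-1/N$.

On that event, put $\Delta(z)=\int_z^1(F-f)$. This polynomial has modulus at most $4$ on $\overline{\mathbb D}$ and at most $2\eta$ on the slit. Apply the extended maximum principle on the slit disc to $\log|\Delta/4|-\omega_\sigma\log\eta$. It gives
$$|\Delta(z)|\le4\eta^{\omega_\sigma(z)}.$$

By (5) and continuity, we can fix $\sigma<\theta$ and $\rho\in(0,1-\sigma)$ such that $\omega_\sigma\ge2\beta-\varepsilon/2$ on the circle $|z|=\rho$. For large $N$, Cauchy's estimate gives
$$|F(0)-f(0)|=|\Delta'(0)|\le\frac4\rho\,\eta^{2\beta-\varepsilon/2}\le N^{-\beta+\varepsilon/2}.$$
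Lemma 4 now yields the upper bounds with exponent $\beta$ in Theorems 1, 2(i), 3(i) and 3(ii). The failure event adds at most $1/N$ to the expected error. □

### A.3 Continuing past the first certificate

Take $\sigma<\min(\theta,1/2)$, so that $s=\sigma$ on every request. Choose $f\in\mathcal F$ such that, for every $j<r$, the fraction of records at most $j$ is within $\eta$ of $\sum_{i\le j}[y^i]f(1-\sigma+\sigma y)$. As before, $F$ is feasible with probability at least $1-1/N$.

On that event, the coefficients of $(F-f)(1-\sigma+\sigma y)$ of degree below $r$ have modulus at most $4\eta$. The moduli of all its coefficients sum to at most $2$. Fix $\rho<1$ and take $C$ so large that $\rho^r\le1/N$. Then $|F-f|\le6\eta/(1-\rho)$ on the disc with real diameter
$$[z_1,z_2]=[1-\sigma-\sigma\rho,\ 1-\sigma+\sigma\rho]\subset(0,1).$$

Write $z_i=\tanh\xi_i$. An automorphism of $\mathbb D$ maps this disc to the centred disc of radius $\tanh\frac{\xi_2-\xi_1}2$, and maps $0$ to a point of modulus $\tanh\frac{\xi_2+\xi_1}2$. Hadamard's three-circles theorem gives
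$$|F(0)-f(0)|\le2\Big(\frac{6\eta}{1-\rho}\Big)^{\chi},\qquad \chi=\frac{\log\tanh\frac{\xi_2+\xi_1}2}{\log\tanh\frac{\xi_2-\xi_1}2}.$$

As $\rho\to1$, we have $\xi_2\to\infty$ and $z_1\to1-2\sigma$. Since $\log\tanh x\sim-2e^{-2x}$ and $e^{-2\xi_1}=(1-z_1)/(1+z_1)$, it follows that $\chi\to\sigma/(1-\sigma)$. This limit tends to $2\beta^*$ as $\sigma\uparrow\min(\theta,1/2)$. Fix $\sigma$ and $\rho$ with $\chi\ge2\beta^*-\varepsilon/2$. Lemma 4 then yields the upper bounds with exponent $\beta^*$. □

## B PROOFS OF THE LOWER BOUNDS

We use Le Cam's two-point bound. Suppose that two instances have targets at distance $g_0$ and trial transcripts at total variation distance $d_0$. Then every predictor has expected error at least $g_0(1-d_0)/2$ on one of them.

### B.1 From analytic functions to indistinguishable instances

Given $\sigma\in(\theta,1)$, fix $\theta'\in(\theta,\sigma)$ and $\rho\in[1/2,1)$ with $\rho(1-\theta')\ge1-\sigma$.

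**Lemma 5 (Hiding a function from every trial).** *Let $\delta\in(0,1]$, with $\delta=1$ and $\delta^r=1$ if $r=\infty$. Let $\varphi$ be analytic on $\mathbb D$, real on the real axis, and bounded in modulus by one. Suppose that*
$$|\varphi(z)|\le\frac{\delta^r}{6\sqrt N}\quad\text{whenever }|z-x|<\delta(1-x)\text{ for some }x\in[1-\sigma,\rho].\tag{6}$$
*Then the minimax errors of $r$-trials for cost and for accuracy are at least $c|\varphi(0)|$, even with known constant costs. Here $c>0$ depends only on $\theta$, $\theta'$ and $\rho$.*

*Proof.* Define
$$G(z)=\frac{1-\rho}{1-\rho z},\qquad g(z)=\frac{1-\rho}{2}\,(1-z)\,\varphi(\rho z),$$
with Taylor coefficients $G_k$ and $g_k$. The coefficients of $\varphi$ have modulus at most one. Hence $\sum|g_k|\le1$, and $\sum g_k=g(1)=0$. Therefore
$$\pi_k^\pm=\frac{G_k+|g_k|\pm g_k}{W},\qquad W=1+\sum_k|g_k|\le2,$$
are probability distributions on the nonnegative integers.

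*The instances.* Take $n=\lceil A/M\rceil$ calls, each of cost $t=\theta A/(\theta'n)$. Then $t\le M$ and $nt<A$. A request draws $K\sim\pi^\pm$ and throws $K$ balls independently and uniformly into the $n$ calls. A call is accepted if it receives a ball. The large model has constant cost and is always wrong. A trial finishes at most $\theta'n$ calls per request, and only their verdicts carry information.

*Derivatives.* Let $z\in[1-\theta',1]$, and consider the disc about $z$ of radius $\delta(1/\rho-z)$. Multiplication by $\rho$ maps it to one of the discs in (6), and on it $|1-\zeta|\le3$. Cauchy's estimate gives
$$\frac{|g^{(j)}(z)|}{j!}\le\frac{(1-\rho)\,\delta^{r-j}}{4\sqrt N}\,(1/\rho-z)^{-j}.$$
Direct differentiation gives $G^{(j)}(z)/j!\ge(1-\rho)(1/\rho-z)^{-j}$. Hence
$$|g^{(j)}(z)|\le\frac{G^{(j)}(z)}{4\sqrt N}\qquad(0\le j\le r).\tag{7}$$

*Transcripts.* Fix the trial's random choices and its past. Its behaviour on the next request is a decision tree. A leaf specifies $j\le r$ accepted calls and $\ell$ rejected calls, with $j+\ell\le\theta'n$. If $K$ has generating function $\Pi$, inclusion–exclusion gives that leaf the probability
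$$\Lambda(\Pi)=\sum_{i=0}^j(-1)^i\binom ji\Pi\Big(1-\frac{\ell+i}n\Big)=\int_{[0,1/n]^j}\Pi^{(j)}\Big(1-\frac\ell n-u_1-\dots-u_j\Big)\,du.$$
All arguments lie in $[1-\theta',1]$, so (7) gives $|\Lambda(g)|\le\Lambda(G)/(4\sqrt N)$.

The leaf's probabilities $P^\pm$ under the two instances satisfy $P^-\ge\Lambda(G)/W$ and $P^+-P^-=2\Lambda(g)/W$. Thus $|P^+/P^--1|\le1/(2\sqrt N)$ at every leaf. The $\chi^2$ divergence for one request, and hence its Kullback–Leibler divergence, is at most $1/(4N)$. By the chain rule and Pinsker's inequality, the full transcripts have total variation distance at most $\sqrt{1/8}<1/2$.

*Targets.* The probabilities that all calls are rejected differ by
$$d_*=|\pi_0^+-\pi_0^-|\ge|g(0)|=\frac{1-\rho}{2}\,|\varphi(0)|.$$
This is also the difference in accuracy.

For a constant $L\le B-nt$, the mean cost is $\mathbb E[\min(T,S)]+L\pi_0^\pm$. For at least one of the choices $L=B-nt$ and $L=(B-nt)/2$, the two mean costs therefore differ by at least $(B-nt)d_*/4$. Since $B-nt\ge(1-\theta/\theta')B$, the two-point bound completes the proof. □

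**Remark 6 (Small calls are needed).** Keep the same costs, and draw the verdict vector uniformly from the vectors of even weight or from those of odd weight. Any $n-1$ verdicts have the same law in both cases, so no trial distinguishes them. Here $d_*=2^{1-n}$. Both minimax errors are therefore at least a constant times $2^{-A/M}$, for every $N$ and $r$.

### B.2 The two exponents

*Few certificates.* The cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane and identifies exactly $\zeta$ and $-\zeta$. For $\tau>0$, the formula
$$\varphi(z)=\frac{\cosh(\tau\zeta)}{\cosh(\tau\pi/2)},\qquad\cos\zeta=y_\sigma(z),$$
therefore defines an analytic function on $\mathbb D$, real on the real axis. We have $|\operatorname{Re}\zeta|=\frac\pi2(1-\omega_\sigma(z))$ and $|\cosh(\tau\zeta)|\le\cosh(\tau\operatorname{Re}\zeta)$. At $z=0$, the number $\zeta$ is real. Hence
$$|\varphi|\le1,\qquad|\varphi(z)|\le2e^{-\tau\pi\omega_\sigma(z)/2},\qquad\varphi(0)\ge\tfrac12e^{-\tau\pi\omega_\sigma(0)/2}.$$

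Fix $\varepsilon'\in(0,1)$. The interval $[1-\sigma,\rho]$ is a compact part of the slit. By continuity, there is $\delta\in(0,1)$ such that $\omega_\sigma\ge1-\varepsilon'$ on all the discs in (6).

If $C$ is large enough, then $\delta^r\ge N^{-\varepsilon'}$ for $r=1$ and for $r\le(\log N)/C$. Choose $\tau$ by
$$2e^{-\tau\pi(1-\varepsilon')/2}=\tfrac16N^{-1/2-\varepsilon'}.$$
Then (6) holds, and Lemma 5 gives an error of at least a constant times
$$N^{-(1/2+\varepsilon')\,\omega_\sigma(0)/(1-\varepsilon')}.$$
By (5), the exponent tends to $-\beta$ as $\sigma\downarrow\theta$ and $\varepsilon'\downarrow0$.

*Any number of certificates.* Take $\delta=1$. The constant function $\varphi=1/(6\sqrt N)$ gives an error of at least a constant times $N^{-1/2}$. This suffices for $\lambda\le2$.

For $\lambda>2$, take
$$\varphi(z)=\exp\Big(-\tau\,\frac{1+z}{1-z}\Big).$$
On the disc $|z-x|<1-x$, the real part of $(1+z)/(1-z)$ exceeds $x/(1-x)\ge(1-\sigma)/\sigma$. So (6) holds when $e^{-\tau(1-\sigma)/\sigma}=1/(6\sqrt N)$, and then
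$$\varphi(0)=(6\sqrt N)^{-\sigma/(1-\sigma)}.$$
The exponent of $N$ tends to $-\beta^*$ as $\sigma\downarrow\theta$.

In both cases, fix the parameters so that the exponent is within $\varepsilon/2$ of its limit. For large $N$, the error is then at least $2N^{-\gamma-\varepsilon}$. This proves the lower bound in Theorem 3(i) and supplies the first term of the lower bounds in Theorems 1 and 2. □

### B.3 The shortening term

We prove that $R_\infty\ge c\sqrt{MA}/(B\log N)$ for some $c=c(\lambda)>0$. Averaging this with the bounds of Appendix B.2 completes Theorems 1 and 2.

If $A/M>N$, then $\sqrt{MA}/B\le N^{-1/2}$, and Appendix B.2 already gives the claim. Assume $A/M\le N$.

*The instances.* Put
$$n=2\Big\lceil\frac A{2M}\Big\rceil,\qquad t=\frac{\sqrt\theta\,A}{n},\qquad d=\frac{(1-\sqrt\theta)A}{n},\qquad L=B-nt-\frac{nd}2.\tag{8}$$
All $n$ calls are rejected. Call $i$ costs $t+dx_i\le M$, where $x\in\{0,1\}^n$ is random. With $|x|=\sum x_i$, the target policy costs $B-d\,(n/2-|x|)_+$.

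Learning anything about $x_i$ costs at least $t$. A trial therefore reads at most $k=\lfloor\sqrt\theta\,n\rfloor$ bits per request.

*A signed measure.* Let
$$\nu^2=\frac{48\log N}{(1-\sqrt\theta)\,n}.$$
For large $C$, we have $3/\sqrt{n-2}\le\nu\le\pi$ and $n-2-k\ge(1-\sqrt\theta)n/2$.

Let $b$ be the mass function of the binomial law with parameters $n-2$ and $1/2$. Put
$$u_j=b_j\cos\big(\nu(j-n/2+1)\big),\qquad(\nabla u)_j=u_j-u_{j-1}.$$
Let $H$ be the exchangeable signed measure on $\{0,1\}^n$ that gives the level $|x|=j$ the mass $(\nabla^2u)_j$. Its total mass is zero, and it has three further properties.

First, summation by parts gives
$$\sum_x H(x)\,(n/2-|x|)_+=u_{n/2-1}\ge(2n)^{-1/2}.\tag{9}$$

Second, $\|H\|_1\le4\nu^2$. Indeed, unimodality gives $\|\nabla b\|_1=2\max_jb_j\le2/\sqrt{n-2}$. Writing $b$ as the convolution of two equal binomial laws gives $\|\nabla^2b\|_1\le8/(n-2)$. The product rule for differences, applied to $b_je^{\mathrm i\nu j}$, then gives
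$$\|H\|_1\le\|\nabla^2b\|_1+2\nu\|\nabla b\|_1+\nu^2\le\Big(\nu+\frac3{\sqrt{n-2}}\Big)^2\le4\nu^2.$$

Third, every $k$-coordinate marginal of $H$ has norm at most $4N^{-3}$. To see this, form the complex product measure with two factors $(1,-1)$ and $n-2$ factors $(1/2,e^{\mathrm i\nu}/2)$. Multiplying it by a constant of modulus one, taking the real part and averaging over permutations gives $H$. A $k$-coordinate marginal sums out at least $n-2-k$ factors of the second kind. Its norm is therefore at most
$$4\cos(\nu/2)^{n-2-k}\le4e^{-(n-2-k)\nu^2/8}\le4N^{-3}.$$

*Two laws.* Divide the positive and negative parts of $H$ by $2\nu^2$. They have equal masses, at most one. Adding the missing mass at $x=0$ gives exchangeable laws $Q^\pm$ with $Q^+-Q^-=H/(2\nu^2)$.

Under an exchangeable law, the values of $k$ adaptively chosen distinct bits have the same law as the first $k$ bits. One request therefore contributes total variation distance at most $N^{-3}/\nu^2\le1/(2N)$, and the full transcripts are at distance at most $1/2$.

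By (9), the two mean costs differ by at least $d\,(2n)^{-1/2}/(2\nu^2)$. Since $n\le2A/M$, this is at least a constant times $\sqrt{MA}/\log N$. The two-point bound proves the claim. □

### B.4 Proof of Theorem 3(iii) (accuracy at the exact cap)

Predicting $1/2$ has error at most $1/2$. For the converse, use the parameters (8). Let all certifier calls be rejected, and let the large model's full answer be correct.

Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,d/4]$, and put $\xi_{n+1}=\xi_1$. For $0<\alpha\le d/4$, define two instances by
$$t_i^\pm=t+\frac d2+\xi_i-\xi_{i+1}\pm\alpha\ \in[t,t+d].$$
Then $S+L=B\pm n\alpha$, so the accuracies are $0$ and $1$.

Strengthen the trial by revealing $t_i$ whenever call $i$ receives an allowance of at least $t$. Smaller allowances reveal nothing. At most $k<n$ costs are then revealed on each request.

For a proper subset $Q$ of the calls, the linear forms $\xi_i-\xi_{i+1}$ with $i\in Q$ are linearly independent. The two laws of $(t_i)_{i\in Q}$ are therefore translates of one density. Their total variation distance $d_Q(\alpha)$ tends to zero with $\alpha$.

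Fix the trial's random choices and its past. The event that it reveals exactly the set $Q$, and the transcript on that event, depend only on $(t_i)_{i\in Q}$. The full transcripts are thus at distance at most $N\sum_Qd_Q(\alpha)$. This bound tends to zero uniformly over trials, so the minimax error is $1/2$. □
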